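\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Ass}{Assumption}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sequential requests for falsifiable scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent can falsify a score at a privately known cost. There are no transfers, and he may leave at any time. The canonical mechanisms of Perez-Richet and Skreta (2024) make one random score request. We study mechanisms in which the score is raised in stages whose costs are sunk. Suppose that costs are additive across the dimensions of the score and that no score costs more than a non-null decision is worth. Then sequential requests implement exactly the outcomes of binding contracts. No bounded number of requests does so, even with a one-dimensional score, and we determine the worst-case shortfall up to two requests. When a contract serves the agent with probability $Q$, his worst-case gain from the option to leave, relative to the contract's gross value, is at least $\phi(\ln(1/Q)/k)$ with $k$ requests and at most this amount with $k+2$. The function $\phi$ is explicit, with $\phi(L)\sim L/8$ at zero and $\phi(L)\to1$ at infinity. For approval decisions and arbitrary monotone costs, one request preserves a fraction $1-1/e$ of every type's payoff shortfall from free approval, and no bounded number of requests guarantees more.

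\medskip
\noindent\textsc{Keywords:} Mechanism design, Falsification, Costly evidence, Sunk costs, Revelation principle.

\noindent\textsc{JEL classification:} C72; D82.
\end{abstract}

\section{Introduction}

\paragraph{Falsification in stages}
The scores that govern access to housing, school seats or transplants are often built up over time. An applicant assembles a file one document after another. A treatment that raises a patient's priority can be intensified gradually. Effort already spent cannot be recovered, and the applicant remains free to give up.

\citet{PRS24} propose a framework for allocation on the basis of scores that can be falsified at a cost. In their canonical mechanisms, the agent reports his type, receives a possibly random score request, and obtains the null decision if he declines it. Random requests can be valuable. Their use is limited by a double deviation: the agent can misreport, look at the request, and comply only when it suits him.

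Their model has a single submission date. We ask what the canonical mechanisms are when the designer may spread her requests over time, and how much a bound on the number of requests costs her. Staging creates no new scores and changes no score's total cost. With hard evidence, or with costly evidence and transfers, one round of submission is known to suffice \citep{BW07,Bull08}. With costly evidence and no transfers, we find that no fixed number of rounds does.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:can} introduces \emph{ladders}. A ladder first asks for the evidence that is most likely to be required, eliminates applicants by lottery along the way, and serves only those who reach its last stage. Theorem~\ref{thm:main} assumes that costs are additive and \emph{affordable}, meaning that no score costs more than a non-null decision is worth. It shows that ladders then implement everything that would be implementable if the agent could bind himself to obey. Soft information about tastes and costs is otherwise unrestricted. Additivity is necessary for this equivalence, and affordability cannot be dropped. For approval decisions and a one-dimensional score, we also characterize the implementable outcomes without affordability.

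Section~\ref{sec:few} identifies affordable settings in which few requests suffice. It also shows that, for the task of approving some types while never approving the others, a single random request does no better than a score-based rule. Sequential requests can do strictly better.

Section~\ref{sec:bounded} measures the loss from a bounded number of requests. For additive and affordable costs, Theorem~\ref{thm:law} gives upper and lower bounds that match up to two requests. The loss is governed by scarcity. If a contract serves the agent with probability $Q$, then about $\ln(1/Q)/(8\delta)$ requests are sufficient, and in the worst case necessary, to hold his gain from selective compliance to a small fraction $\delta$ of the contract's gross value. For every $k$ there are problems in which a ladder serves only the eligible type, while every mechanism with $k$ requests serves the ineligible types, on average, almost as often as the eligible one. Theorem~\ref{thm:e} treats approval decisions with arbitrary monotone costs, where the sharp constant is $1-1/e$ for every bound on the number of requests. The upper bounds concern the agent's payoffs. They become bounds on approval rates when gaming ability is private and uniformly distributed.

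\subsection{Related literature}

\paragraph{Literature on mechanism design with evidence}
The closest work is \citet{PRS24}, which builds on \citet{Mye82}. We use their payoffs and their null decision, and their mechanisms are our one-request mechanisms. Protocols consisting of a report, a request and a submission also appear in \citet{GR04}, \citet{BW07} and \citet{Sher14}. \citet{Bull08} extends their sufficiency to moderate evidence costs when transfers can enforce requests. \citet{SKS23} ask whether contractual control over the presentation of hard evidence has value. Theorem~\ref{thm:main} gives conditions under which timing replaces such control for costly evidence. The double deviation is an instance of the veto constraints studied by \citet{CJ09}.

\paragraph{Literature on costly falsification and screening}
\citet{PRS22} design tests that exploit falsification, and \citet{FK19} study agents who differ in both natural score and gaming ability. In \citet{DS22}, additional costly signals improve screening by adding opportunities to incur costs. Here these opportunities are fixed. \citet{Coh23} study manipulation between the tests of a known sequence, and \citet{EM26} study the timing of costly tests that inform the agent.

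\paragraph{Literature on gradual disclosure and online algorithms}
Our revelation principle is the argument of \citet{Mye86}. The idea that gradual news about a task keeps an agent working is due to \citet{ES20}. Our problem is one of screening: a single disclosure policy must remove the option value of leaving for all types at once. Two tools come from the analysis of algorithms. Theorem~\ref{thm:law}(i) rounds to a randomly shifted geometric grid, a device used for example by \citet{GK98}. Theorem~\ref{thm:e}(i) uses the randomized ski-rental strategy of \citet{KMMO94}.

\section{Model}\label{sec:model}

A designer faces an agent whose type $t$ lies in a finite set $T$. The type specifies a natural score $s$ together with soft information, such as tastes and gaming ability. Scores form a finite partially ordered set $A$ with least element $0$. Reaching score $a$ costs $c(a,t)\ge0$, where $c(\cdot,t)$ is nondecreasing and vanishes at $0$ and at $s$.

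The agent starts at $0$. Raising his score from $a$ to $a'>a$ costs $c(a',t)-c(a,t)$, and this cost is sunk. The designer observes submitted scores.

The finite set of decisions $X$ contains a null decision $x_0$, and $v(x,t)\ge v(x_0,t)=0$. An agent who ends with score $a$ and decision $x$ obtains $v(x,t)-c(a,t)$. There are no transfers. The agent may leave at any time and take $x_0$. In an \emph{approval problem} there is one non-null decision, worth $1$ to every type.

A \emph{mechanism} is any game with boundedly many stages to which the designer commits, together with an optimal strategy for each type. The game may include messages in both directions and chance moves. The mechanism \emph{has $k$ requests} if, under these strategies, no type raises his score more than $k$ times. A \emph{score-based mechanism} posts a rule $q:A\to\Delta(X)$ and lets the agent choose a score. We write $U(t)$ for the payoff of type $t$. In an approval problem $Q_t$ is his approval probability, so $Q_t\ge U(t)\ge0$.

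Our benchmark is a \emph{contract}: a decision lottery $\lambda\in\Delta(X)$ and a score lottery $\rho\in\Delta(A)$ that the agent must carry out once he has accepted them. Facing a menu of contracts, each type takes a best one or declines all of them.

The next two assumptions are imposed only where stated.

\begin{Ass}[Additivity]\label{A1}
$A=\prod_{i=1}^d\{0,\dots,m_i\}$ with the product order, and $c(a,t)=\sum_i c^i(a_i,t)$.
\end{Ass}

This covers every one-dimensional score and every collection of documents with separate costs. When $A$ is such a product, a \emph{step} $\sigma=(i,j)$ raises coordinate $i$ from $j-1$ to $j$. A score lottery induces step probabilities $p_\sigma=\Pr(a_i\ge j)$. The \emph{feasible} vectors $p$ are those with entries in $[0,1]$ that are nonincreasing in $j$ for each $i$. An \emph{outcome} is a family $(\lambda_t,p_t)_{t\in T}$, which records each type's decision lottery and the step probabilities of his final score.

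Under Assumption~\ref{A1}, step $\sigma$ has a cost $c_\sigma(t)\ge0$ and the expected cost of a lottery is $p\cdot c(t)$. We then identify a contract with $(\lambda,p)$. We write $v(\lambda,t)=\E_\lambda v(x,t)$.

\begin{Ass}[Affordability]\label{A2}
$c(a,t)\le v(x,t)$ for all $a$, all $t$ and all $x\ne x_0$.
\end{Ass}

This is the case of cheap falsification, in which no score requirement would make any type strictly prefer to forgo a sure reward. Section~5 of \citet{PRS24} imposes the corresponding inequality on the marginal type.

\section{Canonical mechanisms}\label{sec:can}

A \emph{procedure} $P$ is a probability distribution over sequences $(a_1,\dots,a_N,x)$ with $N\ge0$ and $0=a_0<a_1<\dots<a_N$. The designer draws a sequence in secret and makes the requests $a_1,a_2,\dots$ one at a time. If the agent obeys all of them, he receives $x$. If he refuses one, he receives $x_0$ and bears the costs incurred so far. Let $u(P,t)\ge0$ be the highest payoff that type $t$ can obtain from $P$.

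\begin{Prop}[Revelation principle]\label{prop:rev}
Given a mechanism, let $P_t$ be the distribution of the successive scores and the decision of type $t$. Obeying $P_t$ gives type $t$ the payoff $U(t)$, and
\begin{equation}\label{eq:IC}
U(t)\ge u(P_{t'},t)\qquad\text{for all }t,t'.
\end{equation}
Conversely, every finite menu of procedures defines a mechanism in which $U(t)$ is the maximum of $u(P,t)$ over the menu.
\end{Prop}

\begin{proof}
Only \eqref{eq:IC} needs an argument. Type $t$ can run the strategy of $t'$ in the original game. He sees each increase that this strategy prescribes before paying for it, and he can leave instead. He can therefore reproduce any way of responding to $P_{t'}$.
\end{proof}

With at most one request, $u(P,t)=\E\big[(\E[v(x,t)\mid a_N]-c(a_N,t))^+\big]$. In that case \eqref{eq:IC} reduces to the obedience and truth-telling constraints of \citet[Section~3]{PRS24}.

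Obeying and leaving at once are always available. By \eqref{eq:IC}, whatever a mechanism achieves can therefore be achieved by a menu of contracts. The following procedures give the converse.

\begin{Def}[Ladder]
Fix a contract $(\lambda,p)$ and let $Q=1-\lambda(x_0)$. Let $p^1>\dots>p^r$ be the distinct entries of $p$ that exceed $Q$. The \emph{ladder} for $(\lambda,p)$ secretly draws $z$ uniformly from $[0,1]$.
\begin{enumerate}
\item For $\ell=1,\dots,r$: if $z\ge p^\ell$, it stops with $x_0$. Otherwise it requests the score made of the steps $\{\sigma:p_\sigma\ge p^\ell\}$.
\item If $z\ge Q$, it stops with $x_0$. Otherwise it requests any missing steps of $\{\sigma:p_\sigma>z\}$, all at once, and then draws a decision from $\lambda$ conditional on $x\ne x_0$.
\end{enumerate}
\end{Def}

Feasibility of $p$ ensures that these sets of steps are scores. An obedient agent takes step $\sigma$ exactly when $z<p_\sigma$, so he receives $(\lambda,p)$. The ladder makes at most $r+1$ requests, and no more than $p$ has distinct positive entries.

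\begin{Lem}[Ladders are self-enforcing]\label{lem:ladder}
Under Assumptions~\ref{A1} and~\ref{A2}, the ladder $P$ for $(\lambda,p)$ satisfies $u(P,t)=\big(v(\lambda,t)-p\cdot c(t)\big)^+$ for every $t$.
\end{Lem}

\begin{proof}
Each request of phase~1 is reached by a unique history. A pure strategy thus either refuses one of these requests or obeys all of them. In the first case the agent never receives a non-null decision, because $z<Q$ implies that every request of phase~1 is made. His payoff is at most $0$. In the second case, any request of phase~2 leads to a non-null decision for sure, so obeying it is optimal by affordability. His best payoff is then $v(\lambda,t)-p\cdot c(t)$.
\end{proof}

\begin{Thm}[Sunk-cost principle]\label{thm:main}
Under Assumptions~\ref{A1} and~\ref{A2}, the following are equivalent for an outcome $(\lambda_t,p_t)_{t\in T}$.
\begin{enumerate}
\item[(i)] It is the outcome of some mechanism.
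\item[(ii)] It is the outcome of a menu of ladders.
\item[(iii)] It is the outcome of a menu of contracts, that is, for all $t,t'$,
\[
v(\lambda_t,t)-p_t\cdot c(t)\ \ge\ \max\big\{0,\ v(\lambda_{t'},t)-p_{t'}\cdot c(t)\big\}.
\]
\end{enumerate}
\end{Thm}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Proposition~\ref{prop:rev}. Given (iii), offer the ladder for each $(\lambda_t,p_t)$. By Lemma~\ref{lem:ladder}, the right-hand side of the inequality is the most that $t$ can obtain from the ladder of $t'$. The left-hand side is his payoff from obeying his own.
\end{proof}

\paragraph{Implications}
Under the two assumptions, double deviations place no restriction on outcomes. Suppose the designer's payoff is linear in decision probabilities and expected falsification costs. Her problem over all mechanisms is then a linear program with $|T|(|X|+\sum_i m_i)$ variables, although the number of scores is exponential in $d$.

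Affordability cannot be dropped. In an approval problem with one step, which costs one type $2$ and another $4$, the contract with sure approval and $p=1/3$ attracts only the first type. No mechanism induces either type to take the step. Additivity is necessary in a stronger sense, since a single non-additive type can break the equivalence.

\begin{Prop}[Additivity is necessary]\label{prop:nec}
Let $A=\prod_i\{0,\dots,m_i\}$, and let $\hat c:A\to[0,1/2]$ be nondecreasing, zero at $0$, and not additive. There is an affordable approval problem in which one type has cost $\hat c$, all other types have additive costs, and some outcome of a menu of contracts is not the outcome of any mechanism.
\end{Prop}

For approval with a one-dimensional score, a version of the ladder remains canonical without affordability.

\begin{Prop}[One-dimensional scores]\label{prop:1d}
Consider an approval problem with $A=\{0,\dots,m\}$ and arbitrary step costs $c_j(t)\ge0$. Set $p_{t,m+1}=0$. An outcome $(Q_t,p_t)_{t\in T}$ is the outcome of some mechanism if and only if
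\[
Q_t-p_t\cdot c(t)\ \ge\ (Q_{t'}-p_{t',j+1})^+-\sum_{i\le j}p_{t',i}\,c_i(t)\qquad\text{for all }t,t'\text{ and }0\le j\le m.
\]
\end{Prop}

\begin{proof}
Suppose $t$ takes $P_{t'}$ and refuses the first request above $j$. He is approved with probability at least $(Q_{t'}-p_{t',j+1})^+$, and he pays for step $i\le j$ with probability at most $p_{t',i}$. This gives necessity.

For sufficiency, let $P_{t'}$ draw a uniform $z$, request the scores $j=1,2,\dots$ one by one as long as $z<p_{t',j}$, and approve at the end if $z<Q_{t'}$. Every pure strategy then has the form just described, and both estimates hold with equality.
\end{proof}

\begin{Rem}[Several agents]
Theorem~\ref{thm:main} extends to Bayesian implementation of interim outcomes when types are independent, each agent cares only about his own assignment, and any assignment can be withheld. Draw the assignments from the reports and keep them secret. Run for each agent the ladder for his interim contract, drawing $z$ uniformly from $[0,Q)$ if his assignment is non-null and from $[Q,1]$ otherwise. When the others report truthfully, $z$ is uniform from his point of view, and the proof of Lemma~\ref{lem:ladder} applies.
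\end{Rem}

\section{Mechanisms with few requests}\label{sec:few}

The number of requests needed depends on how much the types' costs differ in shape.

\begin{Prop}[When few requests suffice]\label{prop:few}
Under Assumption~\ref{A2}, the decision lotteries and expected costs induced by any menu of contracts, and hence by any mechanism, can be obtained with
\begin{enumerate}
\item[(i)] one request, in an approval problem in which the functions $c(\cdot,t)$ are totally ordered pointwise;
\item[(ii)] two requests, if $A=\{0,\dots,m\}$ and $c(a,t)=(a-s)^+/\gamma$;
\item[(iii)] three requests, if $A=\{0,\dots,m\}$ and $c(a,t)=((a-s)^+)^2/\gamma$.
\end{enumerate}
In (ii) and (iii), the natural score $s$, the gaming ability $\gamma>0$ and the preferences over decisions may all be private.
\end{Prop}

Part (i) covers affordable linear and quadratic costs with known gaming ability, which are the specifications of \citet{PRS24} with downward falsification made free. Once gaming ability is private, one request need not suffice.

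To see the difference, fix a nonempty proper subset $G\subset T$ in an approval problem. A mechanism \emph{targets} $G$ if $Q_g>0$ for all $g\in G$ and $Q_b=0$ for all $b\notin G$.

\begin{Prop}[Targeting]\label{prop:target}
Consider an approval problem satisfying Assumptions~\ref{A1} and~\ref{A2}.
\begin{enumerate}
\item[(i)] A one-request mechanism can target $G$ if and only if a score-based mechanism can. This holds if and only if each $g\in G$ has a score $a$ such that $\min_{b\notin G}c(a,b)$ is positive and at least $c(a,g)$.
\item[(ii)] Some mechanism can target $G$ if and only if each $g\in G$ has a feasible $p$ such that $\min_{b\notin G}p\cdot c(b)$ is positive and at least $p\cdot c(g)$.
\end{enumerate}
Deciding the condition in (i) is NP-complete, even with three types. The condition in (ii) can be decided by linear programming.
\end{Prop}

\subsection{Illustrative example: public housing}

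A housing authority faces three equally likely types. Priority scores lie in $\{0,1,2\}$, housing is worth $1$, and costs are linear above the natural score.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Type & Natural score & Cost per step & Value to the authority\\ \hline
$g$ (in need) & $1$ & $2/3$ & $1$\\
$b_1$ (skilled at forging) & $0$ & $1/6$ & $-2$\\
$b_2$ (little need) & $1$ & $1$ & $-2$\\ \hline
\end{tabular}
\end{center}

\emph{One request.} Type $b_2$ can collect for free any approval that $g$ obtains with a score of $0$ or $1$. A request for score $2$ that $g$ obeys carries an approval probability $q\ge2/3$, and so it is worth $q-1/3\ge q/2$ to $b_1$. Hence
\[
Q_g\le U(b_2)+2U(b_1)\le Q_{b_2}+2Q_{b_1}.
\]
The authority can do no better than to reject everyone.

\emph{Two requests.} The authority first asks for score $1$ and then rejects three quarters of the applicants by lottery. It asks the others for score $2$ and approves them with probability $4/5$. This is the ladder for $p=(1,1/4)$ and $Q=1/5$. The expected costs of $g$, $b_1$ and $b_2$ are $1/6$, $5/24$ and $1/4$. Only the first is below $1/5$, so only $g$ is ever housed. The first request deters the forger because he must pay before the lottery is drawn. The second deters the type with little need.

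\section{Screening with a bounded number of requests}\label{sec:bounded}

\subsection{Additive and affordable costs}

For $L>0$ and $Z$ uniform on $[0,1]$, define
\[
\alpha=\frac{L}{e^L-1},\qquad \xi=\alpha e^{LZ},\qquad \phi(L)=\E(1-\xi)^+=\frac{\alpha-1-\ln\alpha}{L}.
\]
The variable $\xi$ has mean one, and its logarithm is uniform on an interval of length $L$. The function $\phi$ is positive, with $\phi(L)\sim L/8$ as $L\to0$ and $\phi(L)\to1$ as $L\to\infty$.

\begin{Thm}[Requests and scarcity]\label{thm:law}
Let $Q\in(0,1)$, let $k\ge1$ be an integer, and set $L=\ln(1/Q)/k$.
\begin{enumerate}
\item[(i)] Suppose Assumptions~\ref{A1} and~\ref{A2} hold, and let $(\lambda,p)$ be a contract with $1-\lambda(x_0)=Q$. There is a procedure $P$ with at most $k+2$ requests that delivers $(\lambda,p)$ when obeyed and has the following property. For every $t$, with $V=v(\lambda,t)$ and $C=p\cdot c(t)$,
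\[
(V-C)^+\ \le\ u(P,t)\ \le\ \E(V-\xi C)^+\ \le\ (V-C)^++\phi(L)V.
\]
\item[(ii)] For every $\varepsilon>0$ there is an affordable approval problem with a one-dimensional score and types $g,b_1,\dots,b_m$ such that both of the following hold. First, some contract with approval probability $Q$ gives $g$ a positive payoff and every $b_j$ a negative payoff, so its ladder approves only $g$. Second, if a procedure $P$ has at most $k$ requests, approves an obedient agent with probability $Q'$, and gives $g$ a nonnegative payoff from obeying, then
\[
\frac1m\sum_{j=1}^m u(P,b_j)\ \ge\ (\phi(L)-\varepsilon)\,Q'.
\]
Consequently every mechanism with $k$ requests satisfies $\frac1m\sum_jQ_{b_j}\ge(\phi(L)-\varepsilon)Q_g$.
\end{enumerate}
\end{Thm}

Part (i) says that the bound on requests helps the agent no more than would seeing, before he signs, a shock $\xi$ that multiplies his cost. In particular, a type with $C\ge V/\alpha$ still gains nothing. The procedure does not depend on the set of types.

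Part (ii) shows that $\phi$ cannot be improved. Since $\phi$ is positive, no bounded number of requests is canonical, even when $Q$ is close to one. For fixed $k$ and $Q\to0$, the factor $\phi(L)$ tends to one. For instance, take $Q=1/100$. There is a problem in which a ladder approves only the eligible type, while any one-request mechanism approves the ineligible types on average at least $45\%$ as often as the eligible type. In every additive and affordable problem, twelve requests hold the agent's gain from such a contract below $6\%$ of its gross value.

The logarithm arises as follows. To deter a type who lacks one piece of evidence, the designer must ask for it while the conditional probability of approval is still below its cost. Asking much earlier wastes the effort of eligible applicants who will later be rejected. Each piece of evidence thus has an ideal approval probability at which to be requested, and these can be spread over $[Q,1]$. With $k$ requests, only $k$ such probabilities occur along any path.

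\subsection{Arbitrary costs}

We now drop both assumptions. In an approval problem, $1-U(t)$ is the shortfall of type $t$ from free approval, through either rejection or falsification.

\begin{Thm}[The value of further requests]\label{thm:e}
Consider approval problems with arbitrary partially ordered scores and nondecreasing costs.
\begin{enumerate}
\item[(i)] For every mechanism, with payoffs $U$, there is a one-request mechanism whose payoffs $U'$ satisfy
\[
\Big(1-\frac1e\Big)\big(1-U(t)\big)\ \le\ 1-U'(t)\ \le\ 1-U(t)\qquad\text{for all }t.
\]
\item[(ii)] For every $k$ and $\varepsilon>0$ there is a problem with types $\{g\}\cup B$ in which some mechanism has $U(g)=1$ and $U(b)\le\varepsilon$ for all $b\in B$, while every mechanism with $k$ requests has
\[
U(g)-\frac1{|B|}\sum_{b\in B}U(b)\ \le\ 1-\frac1e+\varepsilon.
\]
\end{enumerate}
\end{Thm}

Thus no fixed number of requests improves on the worst-case guarantee of a single one. The problem in (ii) has scores ordered as a tree.

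\subsection{From payoffs to approval rates}

A small change in payoffs can change the behavior of a nearly indifferent type. This sensitivity disappears when gaming ability is dispersed. In an approval problem, let each $t$ now stand for a \emph{group}. Its members have costs $c(\cdot,t)/\gamma$, where $\gamma$ is private and uniform on $(0,1]$. Let $U(t)$ be the payoff of the member with $\gamma=1$.

\begin{Lem}\label{lem:rates}
In every mechanism, the approval rate of group $t$ equals $U(t)$.
\end{Lem}

\begin{Cor}\label{cor:rates}
Consider an approval problem with such groups, and fix any mechanism.
\begin{enumerate}
\item[(i)] Some one-request mechanism approves every group at least as often, and rejects every group at least $1-1/e$ times as often. For no $k$ does this hold in all problems with $k$ requests and a larger constant.
\item[(ii)] If the costs $c(\cdot,t)$ are additive and affordable, then for every $k\ge1$ some mechanism with $k+2$ requests matches every group's approval rate to within $1/(8ek)$.
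\end{enumerate}
\end{Cor}

\appendix

\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

We first record a formula that is also used in Appendix~\ref{app:law}. Fix a procedure $P$ in an approval problem, and let $I$ indicate that an obedient agent is approved. Let $R_\sigma$ be the event that step $\sigma$ is requested. On $R_\sigma$, let $\pi_\sigma$ be the probability of $I=1$ conditional on the requests up to and including the first one that contains $\sigma$. A type $b$ who pays $K$ for $\sigma$ and nothing for any other step has only one real choice, so
\begin{equation}\label{eq:single}
u(P,b)=\Pr(I=1,\text{ not }R_\sigma)+\E\big[\one_{R_\sigma}(\pi_\sigma-K)^+\big].
\end{equation}

Since $\hat c$ is not additive, one of its mixed second differences is nonzero. That is, there are a score $a$ and two steps $\sigma,\tau$ out of $a$, in different coordinates, such that
\[
D_1=\tfrac12\big[\hat c(a)+\hat c(a+\sigma+\tau)\big]\quad\text{and}\quad D_2=\tfrac12\big[\hat c(a+\sigma)+\hat c(a+\tau)\big]
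\]
differ. Choose $Q$ strictly between them, so that $0<Q<1/2$. Consider the contract that approves with probability $Q$ and requires $a+\sigma$ or $a+\tau$ with equal probabilities.

Let type $b_\sigma$ pay $2Q$ for $\sigma$ only, and let $b_\tau$ pay $2Q$ for $\tau$ only. If $D_2<D_1$, add a type $g$ with cost $\hat c$. If $D_1<D_2$, add a type $g$ with zero costs and a type $b$ with cost $\hat c$. In both cases it is optimal for $g$ to accept the contract and for all other types to decline.

Suppose a mechanism has this outcome, and let $P=P_g$. Then $\Pr(R_\sigma)=\Pr(R_\tau)=1/2$, and $u(P,b_\sigma)=0$ by \eqref{eq:IC}. By \eqref{eq:single}, approval never occurs without $\sigma$, and $\pi_\sigma\le2Q$. Since $Q=\E[\one_{R_\sigma}\pi_\sigma]$, we have $\pi_\sigma=2Q$ on $R_\sigma$. The same holds for $\tau$.

Consider a history at which $\sigma$ is first requested and $\tau$ has not been. The conditional approval probability is $2Q$. It also equals $2Q$ times the conditional probability of $R_\tau$, so $\tau$ is requested later for sure. By symmetry $R_\sigma=R_\tau$ almost surely. The final score is therefore $a$ or $a+\sigma+\tau$ with equal probabilities, and obeying $P$ gives the type with cost $\hat c$ the payoff $Q-D_1$. In the first case this yields $U(g)<0$. In the second it yields $u(P,b)>0=U(b)$. Both are impossible. \qed

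\section{Proof of Proposition~\ref{prop:few}}

\emph{Part (i).} List the cost functions in decreasing order, preceded by the constant function $1$ and followed by the constant function $0$. For a contract $(Q,\rho)$, some convex combination $q$ of two consecutive functions has $\E_\rho q=Q$. Request $a\sim\rho$ and approve with probability $q(a)$. For each type, $q(a)-c(a,t)$ is either nonnegative for all $a$ or nonpositive for all $a$. The procedure is thus worth $(Q-\E_\rho c(a,t))^+$ to him. Replace each contract of the menu in this way.

\emph{Parts (ii) and (iii).} We modify the score lottery of each type $t$, with natural score $s$, so that its cost is unchanged for $t$ and weakly higher for every other type. This preserves condition (iii) of Theorem~\ref{thm:main}. It suffices to obtain a support of two or three scores, respectively, because the ladder then makes at most that many requests. We begin by replacing $a$ with $\max\{a,s\}$.

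With linear costs, replace the resulting lottery by the lottery on $\{s,m\}$ with the same mean. This has the required effect because every function $(a-s')^+$ is convex.

With quadratic costs, we may assume $m\ge s+2$. The points $(a,a^2)$, for $a=s,\dots,m$, are the vertices of a convex polygon. Triangulating it from the vertex $(m,m^2)$ shows that some lottery on a set $\{j,j+1,m\}$, with $s\le j\le m-2$, has the same first two moments as the given one. It thus has the same cost for $t$. Let $f(a)=((a-s')^+)^2$, and let $\ell$ be the polynomial of degree at most two that agrees with $f$ at $j$, $j+1$ and $m$. Since $f'$ is convex, the third divided differences of $f$ are nonnegative. Hence, at every other integer $a\le m$,
\[
f(a)-\ell(a)=f[j,j+1,m,a]\,(a-j)(a-j-1)(a-m)\le0.
\]
Therefore $\E_{\rm old}f\le\E_{\rm old}\ell=\E_{\rm new}\ell=\E_{\rm new}f$. \qed

\section{Proof of Proposition~\ref{prop:target}}

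Targeting forces $U(b)=0$ for every $b\notin G$.

\emph{Part (i).} In a one-request mechanism that targets $G$, type $g$ ends with positive probability at some score $a$ whose conditional approval probability $q$ is positive. Obedience gives $c(a,g)\le q$, and $u(P_g,b)=0$ gives $q\le c(a,b)$ for all $b\notin G$. This is the stated condition. Conversely, suppose the condition holds and post the rule $q(a)=\min_{b\notin G}c(a,b)$. Staying at $0$, where $q=0$, is optimal for each $b\notin G$. Each $g\in G$ has an optimal score with $q>0$. Finally, every score-based mechanism has one request.

\emph{Part (ii).} Necessity follows from $p_g\cdot c(g)\le Q_g\le p_g\cdot c(b)$. For sufficiency, offer for each $g$ the contract with the given $p$ and with $Q=\min_{b\notin G}p\cdot c(b)\in(0,1]$. Declining is optimal outside $G$, and accepting some contract is optimal in $G$. Now apply Theorem~\ref{thm:main}.

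\emph{Complexity.} For (ii), maximize $y$ over feasible $p$ subject to $p\cdot c(b)\ge y$ and $p\cdot c(b)\ge p\cdot c(g)$ for all $b\notin G$, and check whether the value is positive. The condition in (i) is clearly in NP. Given integers $n_1,\dots,n_d$ and $K>\max_i|n_i|$, take $d$ binary coordinates and $G=\{g\}$. Let step $i$ cost $1/(2d)$ for $g$ and $(1\pm n_i/K)/(2d)$ for two types $b_\pm$. The condition then holds exactly when a nonempty subfamily of the $n_i$ sums to zero. This is a form of the subset sum problem, which is NP-complete \citep{GJ79}. \qed

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Since $\E\xi=1$, we have $\alpha<1<\alpha e^L=\alpha+L$. Hence $\beta=(1-\alpha)/L$ lies in $(0,1)$.

\subsection*{Part (i)}

\emph{The procedure.} Draw $\omega$ uniformly from $[0,1)$ and consider the grid $\{e^{L(n+\omega)}:n\in\mathbb Z\}$. For $y>0$, let $\lceil y\rceil_\omega$ be the smallest grid point that is at least $y$, and set $\lceil0\rceil_\omega=0$. Then $\lceil y\rceil_\omega$ is distributed as $ye^{LZ}$. The function $H(y)=\E\min\{1,ye^{LZ}\}$ is a continuous increasing bijection of $[0,1]$. Define
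\[
\tilde p_\sigma=\min\big\{1,\ \lceil H^{-1}(p_\sigma)\rceil_\omega\big\}.
\]
For each $\omega$ this is a nondecreasing function of $p_\sigma$, so $\tilde p$ is feasible. Moreover $\E\tilde p=p$.

Let $P$ draw $\omega$ and then run the ladder for $(\lambda,\tilde p)$. When obeyed, it delivers $(\lambda,p)$, which gives the first inequality. The interval $(Q,1)$ has logarithmic length $kL$ and so contains at most $k$ grid points. Thus $\tilde p$ has at most $k+1$ distinct entries above $Q$, and $P$ makes at most $k+2$ requests. Knowing $\omega$ can only help the agent, so Lemma~\ref{lem:ladder} gives
\begin{equation}\label{eq:reveal}
u(P,t)\le\E\big(V-\tilde p\cdot c(t)\big)^+ .
\end{equation}

\emph{Comparison with $\xi$.} Fix $\sigma$ with $p_\sigma>0$. Since $H(y)\le y/\alpha$, the number $\theta=H^{-1}(p_\sigma)/(\alpha p_\sigma)$ is at least $1$. The ratio $\tilde p_\sigma/p_\sigma$ is distributed as $\zeta=\min\{1/p_\sigma,\theta\xi\}$, which has mean one. Let $f$ be convex, with subgradient $\kappa$ at $1/p_\sigma$. If $\xi\le1/p_\sigma$, then $\xi\le\zeta\le1/p_\sigma$. Otherwise $\zeta=1/p_\sigma<\xi$. In both cases $f(\zeta)-f(\xi)\le\kappa(\zeta-\xi)$. Taking expectations gives
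\[
\E f(\tilde p_\sigma/p_\sigma)\le\E f(\xi).
\]

If $C=0$, then $\tilde p\cdot c(t)=0$ and the second inequality follows from \eqref{eq:reveal}. If $C>0$, then $\tilde p\cdot c(t)/C$ is an average of the ratios $\tilde p_\sigma/p_\sigma$, with weights $p_\sigma c_\sigma(t)/C$. Jensen's inequality for $f(y)=(V-Cy)^+$ bounds the right-hand side of \eqref{eq:reveal} by $\E(V-\xi C)^+$.

For the third inequality, $C\ge V$ implies $\E(V-\xi C)^+\le V\,\E(1-\xi)^+=\phi(L)V$. If $C<V$, then
\[
\E(V-\xi C)^+=V-C+\E(\xi C-V)^+\le V-C+V\,\E(\xi-1)^+=V-C+\phi(L)V.
\]

\subsection*{Part (ii)}

\emph{The problem.} Take $m\ge2k/\varepsilon$ and $A=\{0,\dots,m\}$. For $j=1,\dots,m$, set
\[
p_j=Q^{(j-1/2)/m},\qquad K_j=Q/p_j\in(Q,1).
\]
Choose $\eta\in(0,1)$ with $(1+\eta)K_m\le1$ and $\eta+\eta/(1-\eta)\le\varepsilon/2$. Type $g$ pays $(1-\eta)K_j/m$ for step $j$. Type $b_j$ pays $(1+\eta)K_j$ for step $j$ and nothing for the other steps; he has natural score $j-1$ and a fixed cost of exceeding it. These costs are affordable. The contract $(Q,p)$ gives $\eta Q$ to $g$ and $-\eta Q$ to each $b_j$.

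\emph{Conditioning on approval.} Let $P$ be as in the statement. We may assume $Q'>0$. We use the notation of Appendix~\ref{app:nec}, and write $\E^*$ for expectation conditional on $I=1$. On this event, put $y_j=K_j/\pi_j$ if step $j$ is requested, and $y_j=0$ otherwise. This is well defined because $\pi_j>0$ almost surely on $R_j\cap\{I=1\}$. For any function $f$, conditioning on the history at which step $j$ is first requested gives
\begin{equation}\label{eq:tilt}
Q'\,\E^*\big[\one_{R_j}f(\pi_j)\big]=\E\big[\one_{R_j\cap\{\pi_j>0\}}\,\pi_jf(\pi_j)\big].
\end{equation}
In particular $Q'\,\E^*y_j\le K_j\Pr(R_j)$. Type $g$ has a nonnegative payoff from obeying, so $Q'\ge\frac{1-\eta}{m}\sum_jK_j\Pr(R_j)$. Therefore
\begin{equation}\label{eq:budget}
\frac1m\sum_j\E^*y_j\le\frac1{1-\eta}.
\end{equation}
By \eqref{eq:single} and \eqref{eq:tilt},
\begin{equation}\label{eq:leak}
u(P,b_j)=Q'\,\E^*\big(1-(1+\eta)y_j\big)^+\ \ge\ Q'\big[\E^*(1-y_j)^+-\eta\big].
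\end{equation}

\emph{An inequality along each path.} Let $\psi(y)=(1-y)^++\beta y$. This function decreases on $[0,1]$ and increases afterwards. By the choice of $\beta$,
\[
\psi(\alpha)=\psi(\alpha e^L)=h,\qquad\text{where } h=1-\alpha+\beta\alpha<1=\psi(0).
\]
Hence $\Gamma(w)=(h-\psi(e^w))^+$ is unimodal, bounded by $1$, and supported on $[\ln\alpha,\ln\alpha+L]$. Its integral is
\[
\int\Gamma=L\big(h-\E\psi(\xi)\big)=L\big(h-\phi(L)-\beta\big).
\]
The numbers $\ln K_j$ form an arithmetic progression with difference $kL/m$. Each superlevel set of $\Gamma$ is an interval, and an interval of length $l$ contains at most $lm/(kL)+1$ terms of such a progression. Integrating over levels gives, for every $\pi>0$,
\[
\sum_{j=1}^m\Gamma(\ln K_j-\ln\pi)\ \le\ \frac mk\big(h-\phi(L)-\beta\big)+1 .
\]

Now fix a realization with $I=1$. It has at most $k$ requests, so the $\pi_j$ of the requested steps lie in a set $\Pi$ of at most $k$ positive numbers. For every $j$, requested or not,
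\[
\psi(y_j)\ge h-\sum_{\pi\in\Pi}\Gamma(\ln K_j-\ln\pi).
\]
Averaging over $j$ yields
\[
\frac1m\sum_j\psi(y_j)\ \ge\ \phi(L)+\beta-\frac km .
\]

\emph{Conclusion.} Take $\E^*$ of the last inequality and use \eqref{eq:budget} and \eqref{eq:leak}:
\[
\frac1m\sum_ju(P,b_j)\ \ge\ Q'\Big[\phi(L)-\frac km-\frac{\beta\eta}{1-\eta}-\eta\Big]\ \ge\ (\phi(L)-\varepsilon)Q'.
\]
For a mechanism with $k$ requests, apply this to $P_g$ and use $Q_{b_j}\ge U(b_j)\ge u(P_g,b_j)$. \qed

\section{Proof of Theorem~\ref{thm:e}}

\subsection*{Part (i)}

Given a procedure $P$, let $P'$ draw the final score $a_N$ and the approval indicator $I$ from $P$. If $I=0$, it rejects without any request. If $I=1$, it requests $a_N$ and approves. Fix $t$ and put $C=c(a_N,t)$. Then $u(P',t)=\E[I(1-C)^+]$. In each realization of $P$, every strategy earns at most $I(1-C)^+$. Hence $u(P,t)\le u(P',t)$.

For the other bound, let the agent in $P$ draw a budget $Y$ with density $e^y/(e-1)$ on $[0,1]$, and obey a request $a$ exactly when $c(a,t)\le Y$. He earns $I-C$ if $C\le Y$, and at least $-Y$ otherwise. Fix a realization of $P$ and average his shortfall from $1$ over $Y$. If $I=1$ and $C\le1$, this average is at most
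\[
\frac1{e-1}\Big[\int_0^C(1+y)e^y\,dy+C\int_C^1e^y\,dy\Big]=\frac e{e-1}\,C.
\]
In every other case it is at most $\E(1+Y)=e/(e-1)$. In all cases it is thus at most $\frac e{e-1}\big(1-I(1-C)^+\big)$, and so
\[
1-u(P,t)\le\frac e{e-1}\big(1-u(P',t)\big).
\]
By Proposition~\ref{prop:rev}, $U(t)=\max_{t'}u(P_{t'},t)$. Offer the menu $\{P'_{t'}:t'\in T\}$. Both inequalities pass to the maximum over $t'$.

\subsection*{Part (ii)}

\emph{The problem.} Fix integers $n\ge2$ and $J\ge1$, and let $M=J+n$. Scores are the words of length at most $M$ over an alphabet of $n$ letters, ordered by the prefix relation. Type $g$ has zero costs. The set $B$ consists of all pairs $(j,w)$, where $1\le j\le J$ and $w$ is a word of length $M$.

For type $(j,w)$, position $i$ of a word is \emph{charged} if $i\ge j$ and the word differs from $w$ at each of the positions $j,\dots,i-1$. A charged position costs $1/n$, except that a charged position $M$ costs $1$. The cost of a word is the sum over its charged positions, and it is nondecreasing in the prefix order. This type therefore pays from position $j$ up to and including the first match with $w$.

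\emph{Many requests.} Offer the single procedure that requests a uniformly random word of length $M$, one letter at a time, and then approves. Clearly $U(g)=1$. For type $(j,w)$, let $W_i$ be the continuation value just before request $i$, when position $i$ is charged. Then $W_M=0$, and for $j\le i<M$,
\[
W_i=\frac1n\Big(1-\frac1n\Big)+\Big(1-\frac1n\Big)\Big(W_{i+1}-\frac1n\Big)^+ .
\]
By backward induction $W_i\le1/n$. Hence $U(j,w)=W_j\le1/n$.

\emph{At most $k$ requests.} Take any mechanism with $k$ requests, and let $I$ be the approval indicator of $P_g$, so that $U(g)=\E I$. Let type $(j,w)$ respond to $P_g$ as follows. He obeys the requests of length below $j$, which are free. At the first request of length at least $j$, he checks whether it matches $w$ at one of the positions $j,\dots,j+n-1$. If it does, he obeys it and all later requests. Otherwise he leaves.

His payoff is $I$ if there is no such request. It is $I-l/n$ if the first match is at position $j+l-1$ with $l\le n$. In the remaining case it is $0\ge I-1$. In particular it is always at least $I-1$.

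Fix a realization of $P_g$ and draw $(j,w)$ uniformly from $B$. The probability that some request has length in $[j,j+n-2]$ is at most $kn/J$. For any other $j$, the first request of length at least $j$, if there is one, covers all $n$ positions. These match $w$ independently, each with probability $1/n$. The expected loss relative to $I$ is then at most
\[
\frac1n\sum_{l=0}^{n-1}\Big(1-\frac1n\Big)^l=1-\Big(1-\frac1n\Big)^n .
\]
By \eqref{eq:IC},
\[
U(g)-\frac1{|B|}\sum_{b\in B}U(b)\ \le\ 1-\Big(1-\frac1n\Big)^n+\frac{kn}J .
\]
It remains to choose $n$ large and then $J$ large. \qed

\section{Proofs of Lemma~\ref{lem:rates} and Corollary~\ref{cor:rates}}

\emph{Lemma~\ref{lem:rates}.} Let $Q(\gamma)$ be the approval probability of member $\gamma$ of group $t$, and let $C(\gamma)$ be the expectation of $c(\cdot,t)$ at his final score. Optimality gives
\[
W(\gamma):=\gamma Q(\gamma)-C(\gamma)=\max_{\gamma'}\big[\gamma Q(\gamma')-C(\gamma')\big].
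\]
Thus $W$ is convex and $1$-Lipschitz, with subgradient $Q(\gamma)$ at $\gamma$. The option to leave gives $0\le W(\gamma)\le\gamma$. Hence $\int_0^1Q(\gamma)\,d\gamma=W(1)=U(t)$. \qed

\medskip
\emph{Corollary~\ref{cor:rates}.} Restricting a mechanism to the members with $\gamma=1$ gives a mechanism for $T$. Conversely, any finite menu of procedures can be offered to all members. Part (i) therefore follows from Theorem~\ref{thm:e} and Lemma~\ref{lem:rates}.

For (ii), let $(Q_t,p_t)$ be the outcome of the members with $\gamma=1$. By Theorem~\ref{thm:main}, $U(t)=\max_{t'}(Q_{t'}-p_{t'}\cdot c(t))^+$. Replace each contract with $0<Q_{t'}<1$ by the procedure of Theorem~\ref{thm:law}(i). Use immediate rejection if $Q_{t'}=0$. If $Q_{t'}=1$, use the ladder, which has at most one request. No payoff falls, and none rises by more than
\[
\sup_{0<Q<1}Q\,\phi\big(\ln(1/Q)/k\big).
\]
The lemma of \citet{Hoe63}, applied to a Bernoulli variable with mean $\beta$, states that $\ln(1+\beta(e^L-1))-\beta L\le L^2/8$. With $\beta=(1-\alpha)/L$, the left-hand side equals $\alpha-1-\ln\alpha$, so $\phi(L)\le L/8$. The supremum is therefore at most $\max_QQ\ln(1/Q)/(8k)=1/(8ek)$. Lemma~\ref{lem:rates} completes the proof. \qed

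\end{document}
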